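# Separate Losses in $m$-View Laplacian SVMs Can Save a Factor $m$ in Labels over All Kernel Machines, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-view Laplacian support vector machine (MvLapSVM) charges a hinge loss to each of its $m$ views, whereas related methods charge one loss to the combined prediction and reduce to learning with a single kernel. We determine how many labels this difference can save. For atomless input distributions, MvLapSVM with $l$ labels can be simulated with $ml$ labels by a single-kernel machine with a general convex loss. For every fixed $m\ge2$, we construct problems on which the factor $m$ is approached against every kernel chosen without the labels and every loss. On the same problems the factor approaches $2m$ against kernel SVMs, provided that zero error is required, unlabeled examples are plentiful, and the kernel does not depend on which examples are labeled. With two views the factors are two and four.

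**Keywords:** kernel method, label complexity, lower bound, multi-view learning, support vector machine

## 1 Introduction

Semi-supervised methods are judged mainly by the number of labels they need. When each example has several views, a common way to reduce this number is to learn one function per view and make the functions agree on unlabeled data.

Several extensions of SVMs follow this plan, including SVM-2K [1] and Sun's MvLapSVM [2]. Sindhwani and Rosenberg [3] and Rosenberg et al. [4] showed that quadratic manifold and multi-view regularizers can be absorbed into one data-dependent kernel, as long as the loss depends only on the combined prediction. Rademacher analyses of such regularizers appear in [2,3,5,6]. Sun observes that MvLapSVM falls outside the framework of [4], because each view has its own loss.

That observation concerns the form of the objective, and leaves open whether anything is gained. For the squared loss nothing is: the average of the separate losses equals the combined loss plus a quadratic disagreement term. For the hinge loss, the generalization bound of [2] is derived through the combined loss, so it cannot reveal a gain either.

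This paper finds the largest possible gain. For fixed $m\ge2$ and $\eta\in(0,1)$, we construct problems with a size parameter $D\to\infty$ and $D^2$ unlabeled examples that have the following thresholds, up to rounding. Success means zero error with probability tending to one, and $\varepsilon>0$ depends only on $\eta$.

| Learner | Labels for success | Too few labels | Failure for some target |
|---|---|---|---|
| MvLapSVM | $(1+\eta)D/m$ | $(1-\eta)D/m$ | expected error $\ge\varepsilon$ |
| Best kernel machine | $(1+\eta)D$ | $(1-\eta)D$ | expected error $\ge\varepsilon$ |
| Best kernel SVM | $2(1+\eta)D$ | $2(1-\eta)D$ | nonzero error with probability $\ge\eta/5$ |

The competitors, defined in Section 2.2, see all views and may design their kernels for the problem, but without using labels. The kernel of an SVM must also ignore which examples are labeled. We show that the ratio $m$ between the first two rows cannot be exceeded on any problem with an atomless input distribution. Our problems are artificial, and the lower bounds concern these families of machines rather than all learners.

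Lower bounds for all kernels by dimension counting are well established [7,8,9], and our second row uses that method. The main difficulty is to attain the dimension count with an SVM, whose dual coefficients are nonnegative. By results of Wendel [10] and Wagner and Welzl [11], about $2K$ independent vectors with a common density are needed to span $\mathbb R^K$ with nonnegative coefficients. With two views this loss would cancel the whole gain. We avoid it by making the views of one example dependent in a suitable way, and prove that no kernel SVM can avoid it at zero error.

Section 2 defines the machines and constructs the problems. Section 3 proves the thresholds and derives a consequence for the bound of [2]. Section 4 concludes.

## 2 Machines and Problems

### 2.1 MvLapSVM

A *problem* consists of one input distribution and a finite set of targets, which are functions from inputs to $\{\pm1\}$. A learner receives $l+u$ independent inputs, of which the first $l$ are labeled by an unknown target. The error of a predictor $g$ is $P(\operatorname{sgn}g(x)\ne y)$, where $\operatorname{sgn}0=-1$. We write $[n]=\{1,\dots,n\}$.

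MvLapSVM minimizes

$$
\frac1{ml}\sum_{i=1}^l\sum_{j=1}^m(1-y_if_j(x_i))_+ +\gamma_1\sum_j\|f_j\|^2+\gamma_2\sum_j\mathbf f_j^\top L_j\mathbf f_j+\gamma_3\sum_{j<j'}\|\mathbf f_j-\mathbf f_{j'}\|^2 \tag{1}
$$

and predicts with $g=\frac1m\sum_jf_j$. Here $f_j$ lies in a reproducing kernel Hilbert space (RKHS) on view $j$, the vector $\mathbf f_j$ lists its values on all $l+u$ inputs, and $\gamma_1>0$. The matrix $L_j$ is the Laplacian, normalized or not, of a graph with weights in $[0,1]$. For $m=2$ this is the primal problem of [2].

### 2.2 Single-Kernel Competitors

**Definition 1.** An *$r$-output machine* first chooses a Hilbert space of functions $f=(f_1,\dots,f_r)$ with continuous evaluations. The choice may depend on the problem, all inputs and independent randomness, but not on the labels. The machine then minimizes $V+\|f\|^2$, where $V$ is any function of the sample and of the $rl$ values $f_j(x_i)$, $i\le l$. It predicts with $\frac1r\sum_jf_j$. A *kernel machine* is a 1-output machine.

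MvLapSVM is an $m$-output machine, since its three regularizers add up to a squared Hilbert norm. The methods of [3,4] are kernel machines.

**Definition 2.** A *kernel SVM* chooses a kernel $\kappa$ from the problem, the unordered set of all $l+u$ inputs and independent randomness. It predicts with

$$
g=\beta+\sum_{i=1}^l\alpha_iy_i\kappa(x_i,\cdot),\qquad \alpha_i\ge0,
$$

where $\beta$ and the $\alpha_i$ may be chosen by any rule.

This includes ordinary SVMs and SVMs with the point cloud kernels of manifold regularization and co-regularization.

**Theorem 1.** *The predictor of an $r$-output machine with $l$ labels lies in a space of dimension at most $rl$ that does not depend on the labels. If the input distribution is atomless, some kernel machine with $rl$ labels produces the same predictor almost everywhere. Its loss is convex if $V$ is convex.*

*Proof.* Let $f^1,\dots,f^d$, with $d\le rl$, be an orthonormal basis for the span of the representers of the functionals $f\mapsto f_j(x_i)$. Projection onto this span preserves $V$ and strictly reduces the norm of any function outside it. Every minimizer therefore has the form $\sum_t\beta_tf^t$, which proves the first claim.

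Given $rl$ labeled examples, form this basis from the first $l$. Let $\Phi(x_t)$ be the $t$th unit vector of $\mathbb R^d$ for $t\le d$. At every other point let $\Phi_t(x)=\frac1r\sum_jf_j^t(x)$. In the RKHS with feature map $\Phi$, the function $g=\langle\beta,\Phi\rangle$ has norm $\|\beta\|$ and satisfies $g(x_t)=\beta_t$. Take as its loss the value of $V$ at $\sum_tg(x_t)f^t$. The two optimization problems coincide, and their predictors differ on at most $d$ points. ∎

### 2.3 The Learning Problems

Vectors *positively span* $\mathbb R^K$ if only the zero vector has a nonnegative inner product with all of them. We use the following classical fact.

> **Alternation.** A polynomial $p$ of degree at most $N-2$ whose signs alternate weakly at points $t_1<\dots<t_N$ is zero.

Indeed, the divided difference $\sum_ip(t_i)/\prod_{i'\ne i}(t_i-t_{i'})$ vanishes and its terms all have the same weak sign, so $p$ has $N$ roots.

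The next lemma attains the minimum possible number, $K+1$, of positively spanning vectors. Its use of adjacent points on the moment curve comes from Gale [12].

**Lemma 1.** *Let $m\ge2$, $s\ge1$ and $K=ms-1$. There are vectors $\psi_j(n)\in\mathbb R^K$ of norm at most one, for $j\in[m]$ and $n\in\mathbb N$, such that the $ms$ vectors belonging to any $s$ distinct values of $n$ positively span $\mathbb R^K$.*

*Proof.* Identify $\mathbb R^K$ with the tuples of polynomials $(p,p_1,\dots,p_{m-1})$ satisfying

$$
\deg p\le2s-2,\qquad \deg p_j\le s-1,\qquad \textstyle\sum_jp_j=0.
$$

This space has dimension $2s-1+(m-2)s=K$. Up to positive scaling, let $\psi_j(n)$ represent the functional $p(2n)+p_j(2n)$ for $j<m$, and let $\psi_m(n)$ represent $-p(2n+1)$.

Suppose all these functionals are nonnegative for $s$ distinct values of $n$. Summing over $j<m$ gives $p(2n)\ge0\ge p(2n+1)$, so $p=0$ by alternation. The numbers $p_j(2n)$ are then nonnegative with sum zero. Each $p_j$ thus has $s$ roots and vanishes. ∎

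Fix $m\ge2$, $\eta\in(0,1)$ and an even integer $q\ge e^{2/\eta}$. Put $K=ms-1$ and $D=sK$. Unless stated otherwise, asymptotics refer to $s\to\infty$. Define

$$
Q=\{\pm1,\pm3,\dots,\pm(q-1)\},\quad \Theta=\{0,\pm2,\dots,\pm(q-2)\},\quad E=\{\pm\mathbf e_1,\dots,\pm\mathbf e_K\}.
$$

A target is indexed by a block $b^*\in[s]$, a direction $\mathbf e^*\in E$ and a threshold $t^*\in\Theta$.

Let $A$ be the disjoint union of $\{\circ\}$, $[s]$, $E$ and $\Theta$. We write weight vectors as $\theta=(w,v/M)$, where $w\in\mathbb R^A$, $v=(v_1,\dots,v_s)\in(\mathbb R^K)^s$ and $M$ is a scale. Define the linear maps

$$
\pi_a(w)=\frac{w_\circ+w_a}2,\qquad \mathbf e(w)=\sum_{\mathbf e\in E}\pi_{\mathbf e}(w)\,\mathbf e,\qquad t(w)=\sum_{t\in\Theta}\pi_t(w)\,t.
$$

Each view $x^j$ is a vector, which we specify through the linear form $\langle\theta,x^j\rangle$. There are three kinds of examples, and their parameters are drawn uniformly.

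| Kind | Probability | Parameters | $\langle\theta,x^j\rangle$ |
|---|---|---|---|
| address | $\eta/8$ | $a\in A$ | $w_a$ |
| stump | $\eta/8$ | $z\in Q^D$ | $\langle v,z\rangle-t(w)$ |
| key | $1-\eta/4$ | $b\in[s],\ n\in[2s^3]$ | $2w_\circ-\pi_b(w)+\langle\psi_j(n),v_b-\mathbf e(w)\rangle$ |

With probability $1/2$, an address or stump example is *stretched*, meaning that all its views are multiplied by $T\ge2$. Each input also carries an independent uniform tag in $[0,1]$. The tag makes the distribution atomless and is ignored by MvLapSVM. The scales $M$ and $T$ are chosen in Theorem 2. Our lower bounds hold for all their values.

For a given target, let $w^*$ equal $+1$ at $\circ,b^*,\mathbf e^*,t^*$ and $-1$ elsewhere. Then $\mathbf e(w^*)=\mathbf e^*$ and $t(w^*)=t^*$. Let $v^*_{b^*}=\mathbf e^*$, and let the other blocks of $v^*$ be zero. The label is $y=\operatorname{sgn}\langle\theta^*,x^j\rangle$, which gives:

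- An address has label $w^*_a$.
- A stump has label $\operatorname{sgn}(\langle\mathbf e^*,z_{b^*}\rangle-t^*)$.
- A key has label $+1$. Its form equals $1$ if $b=b^*$, and $2-\langle\psi_j(n),\mathbf e^*\rangle\ge1$ otherwise.

In all cases $y\langle\theta^*,x^j\rangle\ge1$, so each view alone is linearly separable.

The addresses reveal the target, and the stumps force a predictor space of dimension about $D$. Each key supplies $m$ of these dimensions.

## 3 Theoretical Analysis

### 3.1 Background Theory

We use two standard results.

**Lemma 2 (Sauer [13]).** *Given $N\ge d$ vectors in $\mathbb R^d$, at most $(eN/d)^d$ subsets of them are cut out by open halfspaces through the origin.*

**Lemma 3 (see [14, Chapters 2 and 3]).** *Any $d-1$ odd continuous real functions on $S^{d-1}$ have a common zero. Moreover, in the mod 2 homology of $\mathbb{RP}^{n-1}$:*

1. *A cycle with odd intersection number with a projective subspace of complementary dimension represents a nonzero class.*
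2. *An odd continuous map $S^{d-1}\to S^{n-1}$ sends the fundamental class of $\mathbb{RP}^{d-1}$ to a nonzero class.*
3. *Two cycles representing nonzero classes intersect if their dimensions add up to at least $n-1$.*

### 3.2 The Label Complexity of MvLapSVM

**Theorem 2.** *Let $l=\lceil(1+\eta)D/m\rceil$ and $u=D^2$. There are scales $M,T$, independent of the target, for which the following holds. With linear kernels, any graphs, and*

$$
\gamma_1=T^{-1},\qquad 0\le\gamma_2\le T^{-4},\qquad \gamma_3=T^{-2},
$$

*MvLapSVM has zero error with probability $1-o(1)$, uniformly over targets.*

*Proof.* Call a sample *good* if it has three properties:

- (G1) Every $a\in A$ occurs as a labeled unstretched address.
- (G2) The vectors $\psi_j(n)$ of the labeled keys in block $b^*$ positively span $\mathbb R^K$.
- (G3) The stretched examples span the weight space.

Since $|A|=O(s)$ and $l\ge s^2/2$, property (G1) fails with probability at most $|A|\exp(-\eta l/(16|A|))=o(1)$.

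The number of labeled keys in block $b^*$ is binomial, with mean at least

$$
(1-\eta/4)(1+\eta)K/m\ge(1+\eta/2)(s-1/2).
$$

It is therefore at least $s$ with probability $1-o(1)$. The first $s$ such keys have distinct values of $n$ with probability $1-O(1/s)$, and Lemma 1 gives (G2).

For (G3), every address occurs stretched with probability $1-o(1)$. There are also $\Omega(D^2)$ stretched stumps with probability $1-o(1)$. Each $z$ avoids any fixed proper subspace with probability at least $1/2$, so these vectors span $\mathbb R^D$ with probability $1-o(1)$. Hence the sample is good with probability $1-o(1)$.

*Choice of $M$.* For a good sample, let $\hat\theta=(\hat w,\hat v/M)$ be the vector of minimum norm satisfying

$$
y_i\langle\theta,x_i^j\rangle\ge1\quad\text{for all $j$ and all labeled unstretched $x_i$}. \tag{2}
$$

By (G1), $w_a^*\hat w_a\ge1$ for every $a$. Since $\theta^*$ satisfies (2),

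$$
\|\hat w\|^2+\|\hat v\|^2/M^2\le|A|+1/M^2.
$$

Thus $\|\hat v\|\le1$, and $\hat w\to w^*$ as $M\to\infty$.

Let $v$ be a limit point of $\hat v$. The keys in block $b^*$ give $\langle\psi_j(n),v_{b^*}-\mathbf e^*\rangle\ge0$, so $v_{b^*}=\mathbf e^*$ by (G2). As $\|v\|\le1$, all other blocks vanish. Hence $\hat v\to v^*$.

The forms in the table do not involve $M$. Apart from tags, there are only finitely many examples, samples and targets. We can therefore fix one $M$ such that, for every target and good sample, $y\langle\hat\theta,x^j\rangle\ge1/2$ on all views of all possible unstretched examples.

*Choice of $T$.* Keep $s$ and $M$ fixed and let $T\to\infty$. Write $f_j(x)=\langle\theta_j,x^j\rangle$ and evaluate (1) at $(\hat\theta,\dots,\hat\theta)$. The hinge loss is zero. The views disagree only on keys, which are not stretched. The Laplacian forms are $O(T^2)$, since $\|L_j\|\le2(l+u)$. The minimum of (1) is consequently at most

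$$
m\|\hat\theta\|^2/T+O(T^{-2}).
$$

All terms of (1) are nonnegative. At the minimizer, the hinge loss is therefore $O(1/T)$, and

$$
\sum_j\|\theta_j\|^2\le m\|\hat\theta\|^2+O(1/T),\qquad \langle\theta_j-\theta_{j'},x\rangle^2=O(1/T)
$$

for every stretched example $Tx$ in the sample. By (G3), every limit point has the form $(\theta,\dots,\theta)$, where $\theta$ satisfies (2) and $\|\theta\|\le\|\hat\theta\|$. Uniqueness of the minimum norm solution gives $\theta=\hat\theta$.

The estimates are uniform in the graphs and in $\gamma_2$. By finiteness, one sufficiently large $T$ gives $yf_j(x)>0$ for all targets, good samples, views and inputs. Then $g$ has zero error. ∎

### 3.3 The Label Complexity of Kernel Machines

**Theorem 3.** *Let $\varepsilon=\eta/(32q^2)$. Suppose a learner's predictor lies in a space of dimension at most $(1-\eta)D$ chosen without the labels. Then its expected error is at least $\varepsilon$ for some target, for any $u$. In particular, this holds for every $r$-output machine with $l\le(1-\eta)D/r$.*

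*Proof.* The law of the inputs does not depend on the target. Fix the inputs and the learner's randomness. The predictors for all targets then lie in one space, of dimension $d\le(1-\eta)D$.

Consider the $N=D(q-1)$ targets with $\mathbf e^*\in\{\mathbf e_1,\dots,\mathbf e_K\}$. Draw a fresh stump with parameter $z$. Let $Y$ list the $N$ predicted labels, and let $\bar\epsilon$ be their average error probability. Lemma 2 bounds the entropy of $Y$:

$$
H(Y)\le d\ln(eN/d)\le d\ln q+D.
$$

Together, $Y$ and the $N$ error indicators determine all the true labels, and hence $z$. The entropy of a bit with mean $t$ is at most $2\sqrt t$. Subadditivity and concavity give

$$
D\ln q\le d\ln q+D+2N\sqrt{\bar\epsilon}.
$$

Since $\eta\ln q\ge2$, we obtain $\bar\epsilon\ge1/(4q^2)$. Stumps have probability $\eta/8$, so averaging over the inputs and randomness proves the first claim. Theorem 1 gives the second. ∎

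Theorems 1 and 2 also give a successful kernel machine with at most $(1+\eta)D+m$ labels. Comparing the machines at expected error $\varepsilon/2$, and letting first $s\to\infty$ and then $\eta\to0$, gives the exact gain.

**Corollary 1.** *Fix $m\ge2$. For a problem with atomless inputs and an accuracy that MvLapSVM can reach, consider the least positive number of labels giving that expected error on every target. The supremum of the ratio between this number for the best kernel machine and for the best MvLapSVM is exactly $m$.*

Theorem 3 of [2] bounds the error, with probability $1-\delta$, by

$$
B=\frac1{2l}\sum_{i=1}^l(\xi_1^i+\xi_2^i)+2\hat R_l(\mathcal G)+3\sqrt{\frac{\ln(2/\delta)}{2l}}.
$$

Here $\xi_j^i$ are the hinge losses and $\hat R_l$ is the empirical Rademacher complexity. The class $\mathcal G$ consists of the averaged predictors in the unit ball of the regularizer built from the unlabeled data. No choice of regularizer lets this bound certify the gain.

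**Corollary 2.** *Let $m=2$ and $l\le(1-\eta)D$. On the problems above, for any kernels, graphs and coefficients to which this bound applies, $\mathbb E B\ge\varepsilon-\delta$ for some target.*

*Proof.* The class $\mathcal G$ is the unit ball of an RKHS that does not depend on the labels. Project $g$ onto the span of the $l$ labeled representers in this space. The projection $g'$ lies in $\mathcal G$ and equals $g$ on the labeled inputs. The proof in [2] bounds the error of every member of $\mathcal G$ through its combined hinge loss, which for $g'$ is at most the first term of $B$. Thus $B$ bounds the error of $g'$ with probability $1-\delta$. Apply Theorem 3 to $g'$. ∎

### 3.4 Random Inequalities Between Odd Functions

To handle SVMs with arbitrary kernels, we need a bound of the Wagner–Welzl type for nonlinear functions. The next two lemmas are tools for this purpose, and no priority is claimed for them. The link between generic stresses and topological obstructions goes back to conjectures of Kalai and Sarkaria; see Adiprasito [15]. Differentiation in characteristic two is the method of Papadakis and Petrotou [16], and the monomial count follows Stanley [17].

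Let $F$ be the field of rational functions, over a field of characteristic two, in the entries of vectors $a_1,\dots,a_N\in F^{2k}$. For a $k$-set $\sigma=\{\sigma_1<\dots<\sigma_k\}\subseteq[N]$, put $a_\sigma=a_{\sigma_1}\wedge\dots\wedge a_{\sigma_k}$. A function $Z$ on $k$-sets is a *cycle* if $\sum_{\sigma\supset\rho}Z(\sigma)=0$ for every $(k-1)$-set $\rho$. We identify $\bigwedge^{2k}F^{2k}$ with $F$.

**Lemma 4.** *Let $\omega$ be a nonzero $F$-valued function on $k$-sets such that $Z(\sigma)=\omega(\sigma)a_\sigma$ is a cycle. Then*

$$
\nu(\omega):=\sum_{\sigma_1<\tau_1<\dots<\sigma_k<\tau_k}Z(\sigma)\wedge Z(\tau)\ne0.
$$

*Proof.* We use induction on $k$. For $k=0$ the sum is $\omega(\emptyset)^2$. For $k\ge1$ and cycles $X,Y$ with values in $\bigwedge^kF^{2k}$, define

$$
B_1(X,Y)=\sum_{\sigma_1\le\tau_1<\sigma_2\le\dots<\sigma_k\le\tau_k}X(\sigma)\wedge Y(\tau),
$$

$$
B_2(X,Y)=\sum_{\sigma_1<\tau_1\le\sigma_2<\dots\le\sigma_k<\tau_k}X(\sigma)\wedge Y(\tau).
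$$

We claim that $B_1(X,Y)=B_2(Y,X)$. Fix the argument $\sigma$ of $X$, and cut $[N]$ into the intervals $I_0=[1,\sigma_1)$, $I_1=[\sigma_1,\sigma_2),\dots,I_k=[\sigma_k,N]$. The left side sums $Y$ over the transversals of $I_1,\dots,I_k$. The right side sums it over those of $I_0,\dots,I_{k-1}$. Add the cycle equations of $Y$ over all transversals $\rho$ of $I_1,\dots,I_{k-1}$. Sets with two points in one interval are counted twice and cancel, which proves the claim.

Let $i$ be the smallest index occurring in the support of $\omega$, and apply $\partial=\partial/\partial a_{i1}$ coordinatewise. Then $\partial Z$ is a cycle supported within the support of $Z$. Intersecting sets have zero wedge product, so $\nu(\omega)=B_1(Z,Z)$. By the claim,

$$
\partial\nu(\omega)=B_1(\partial Z,Z)+B_2(\partial Z,Z).
$$

Disjoint pairs occur in both sums and cancel. For an intersecting pair, $\partial Z(\sigma)\wedge Z(\tau)$ vanishes unless $\sigma\cap\tau=\{i\}$. Such a pair in the support has $\sigma_1=\tau_1=i$, so it can occur only in $B_1$. Writing $\omega'(\sigma')=\omega(\sigma'\cup\{i\})$, we obtain

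$$
\partial\nu(\omega)=\sum_{\sigma'_1<\tau'_1<\dots<\tau'_{k-1}}\omega'(\sigma')\,\omega'(\tau')\;\mathbf e_1\wedge a_i\wedge a_{\sigma'}\wedge a_{\tau'}. \tag{3}
$$

For $j\ne i$, project $a_j$ along $\mathbf e_1$ and $a_i$ to

$$
a_j'=(a_{jt}-a_{j2}a_{it}/a_{i2})_{3\le t\le2k}.
$$

These entries are independent indeterminates generating $F$ over the subfield generated by the base field, $a_i$, and the first two entries of all the vectors. The cycle equations of $Z$ at sets containing $i$ show that $\omega'(\sigma')a'_{\sigma'}$ is a cycle. Also $\omega'\ne0$. The right side of (3) equals $a_{i2}\nu(\omega')$, which is nonzero by induction. ∎

Now let $\phi_1,\dots,\phi_N$ and $\chi_1,\dots,\chi_h$ be odd continuous real functions on $S^{d-1}$. Call $S\subseteq[N]$ *feasible* if some point $p$ satisfies $\phi_i(p)\ge0$ for all $i\in S$ and $\chi_1(p)=\dots=\chi_h(p)=0$.

**Lemma 5.** *Suppose $N=2k+J$, where $k\ge1$ and $1\le J\le d-h-1$. For a uniformly random subset $S\subseteq[N]$ of size $L\le k$,*

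$$
P(S\text{ is infeasible})\le P\big(|S\cap[k+J-1]|\ge J\big).
$$

*Proof.* If $L<J$, every $L$-set is feasible by Lemma 3. The same holds if all the functions have a common zero. Assume neither case occurs.

For $J\le j\le N$, let $R_j$ consist of the $\lambda\in F^N$ for which the first $N-j$ entries of $\sum_i\lambda_ia_i$ vanish. By genericity, $R_j$ has dimension $j$, and any $j$ of the coordinates $\lambda_i$ are independent linear forms on it. Write $\lambda_\sigma=\prod_{i\in\sigma}\lambda_i$. For a $(j-1)$-set $S$, choose a nonzero $p_S\in R_j$ vanishing on $S$.

For any $U\subseteq[N]$ with $|U|\ge j-1$, the products

$$
\lambda_{U\setminus S},\qquad S\subseteq U,\quad|S|=j-1, \tag{4}
$$

are dual, up to scaling, to the evaluations at the points $p_S$. There are $\binom{|U|}{j-1}$ of them, so they are a basis for the forms of degree $|U|-j+1$ on $R_j$.

Let $\Sigma$ be the family of $k$-sets whose complements are feasible. We first show that the products $\lambda_\sigma$, $\sigma\in\Sigma$, span the forms of degree $k$ on $R_J$.

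Otherwise, some nonzero linear functional $\Lambda$ annihilates them. Put $\omega(\sigma)=\Lambda(\lambda_\sigma)$. By (4) with $U=[k+J-1]$, we have $\omega\ne0$. For a $(k-1)$-set $\rho$, multiply the identity $\sum_i\lambda_ia_i=0$ by $\lambda_\rho$, apply $\Lambda$, and wedge with $a_\rho$. This shows that $Z(\sigma)=\omega(\sigma)a_\sigma$ is a cycle.

For disjoint $\sigma,\tau$, assign the coefficient $Z(\sigma)\wedge Z(\tau)$ to the face

$$
\operatorname{conv}\big(\{\mathbf e_i:i\in\sigma\}\cup\{-\mathbf e_i:i\in\tau\}\big)
$$

of the cross-polytope in $\mathbb R^{N+h}$. Since $Z$ is a cycle and intersecting pairs have zero wedge product, this chain has zero boundary. It is antipodally symmetric, so it defines a $(2k-1)$-cycle in $\mathbb{RP}^{N+h-1}$.

Consider the real subspace defined by $\sum_ix_ii^t=0$ for $0\le t\le2k-2$. It misses all faces with fewer than $2k$ vertices. It meets a face with $2k$ vertices exactly when the signs of the face alternate, and then transversally in one point. Its intersection number with our cycle is therefore $\nu(\omega)$, which is nonzero by Lemma 4. Applying to the coefficients an $\mathbb F_2$-linear map that sends $\nu(\omega)$ to $1$ gives a nonzero mod 2 class.

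Now $(2k-1)+(d-1)\ge N+h-1$. By Lemma 3, some vector $(\phi(p),\chi(p))$ is a positive multiple of a point in a face with $\omega(\tau)\ne0$. Then $\chi(p)=0$ and $\phi_i(p)\ge0$ outside $\tau$. So $\tau\in\Sigma$ and $\omega(\tau)=0$, a contradiction.

It remains to count. Let $I$ be the ideal generated by $\{\lambda_\sigma:\sigma\in\Sigma\}$ in the polynomial ring on $R_{L+1}$. An infeasible $L$-set $S$ meets every $\sigma\in\Sigma$, so $I$ vanishes at $p_S$. By (4) with $U=[N]$, the number of infeasible $L$-sets is at most the dimension of the quotient by $I$ in degree $N-L$.

Choose coordinates $t_1,\dots,t_{L+1}$ in which $R_J$ is given by $t_{J+1}=\dots=t_{L+1}=0$. By the spanning property, each monomial of degree $k$ in $t_1,\dots,t_J$ reduces modulo $I$ to monomials of smaller degree in these variables. The quotient is thus spanned by monomials whose degree in $t_1,\dots,t_J$ is below $k$.

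Encode a monomial of degree $N-L$ by stars and bars, with the $L$ bar positions forming a subset of $[N]$. The degree condition says that the $J$th bar lies in $[k+J-1]$. Dividing the count by $\binom NL$ proves the lemma. ∎

### 3.5 The Label Complexity of Kernel SVMs

**Theorem 4.** *Let $u\ge D^2$ and let $s$ be sufficiently large. Every kernel SVM with $l\le2(1-\eta)D$ has nonzero error with probability at least $\eta/5$ for some target. Conversely, some kernel SVM with $\lceil2(1+\eta)D\rceil$ labels has zero error with probability $1-o(1)$ for every target.*

*Proof.* Put $d=\lfloor(1-\eta/2)D\rfloor$. Choose a $d$-dimensional subspace of $\mathbb R^D$ in which no nonzero vector has $d$ zero coordinates, and identify its unit sphere with $S^{d-1}$. By compactness, there is $\mu>0$ such that every $p$ on this sphere has at least $D-d+1$ coordinates with $|p_i|\ge\mu$.

For each $z\in\{\pm1\}^D$, fix an unstretched stump $x_z$ with an independently drawn tag. A predictor with zero error almost surely classifies all of these correctly. Let $\mathbb E_p$ denote expectation over $z$ with independent coordinates, whose means are $p_i/\mu$ clipped to $[-1,1]$. For a function $f$ on inputs, define

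$$
\tilde f(p)=\mathbb E_pf(x_z)-\mathbb E_{-p}f(x_z).
$$

This is odd and continuous in $p$, linear in $f$, and zero for constant $f$.

Let $N$ be the number of keys among all inputs, $L$ the number of labeled keys, and $h=l-L$. With probability $1-o(1)$,

$$
N\ge D^2/2,\qquad h\le2\eta D/3.
$$

On this event, condition on the unordered inputs, the learner's randomness, the points $x_z$, and the set of labeled non-keys. The kernel is then fixed, and the labeled keys form a uniformly random $L$-subset $S$ of the $N$ keys.

Apply the transform $f\mapsto\tilde f$ to the functions $\kappa(x,\cdot)$. Let the keys supply the $\phi_i$, and let the labeled non-keys supply the $\chi_i$. Choose $J\in\{d-h-2,d-h-1\}$ with the parity of $N$, and put $k=(N-J)/2$. Then

$$
J\ge L/2+\eta D/6-3,
$$

and Lemma 5 applies for large $s$. The hypergeometric variable $|S\cap[k+J-1]|$ has mean at most $L/2+LJ/(2N)\le L/2+2$ and variance at most $D/2$. By Chebyshev's inequality, $S$ is feasible with probability $1-o(1)$.

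Let $p$ witness feasibility. Keys have label $+1$ and all $\alpha_i$ are nonnegative, so the predictor satisfies $\tilde g(p)\ge0$ for every target.

Take a coordinate with $|p_i|\ge\mu$, and consider the target with threshold zero that labels $x_z$ by $-\operatorname{sgn}(p_i)z_i$. This label is always $-1$ under $\mathbb E_p$ and always $+1$ under $\mathbb E_{-p}$. Zero error would therefore imply $\tilde g(p)<0$. Thus at least $D-d+1\ge\eta D/2$ of the $2D$ targets with threshold zero have nonzero error. Averaging shows that one target has nonzero error with probability at least $\eta/4-o(1)$.

For the converse, use the forms in the table of Section 2.3 as a single feature map, with no stretching. Replace $\psi_j(n)$ by the unit vector in the direction $(-1)^n(1,n,\dots,n^{K-1})$. The number of labeled keys in block $b^*$ has mean between $(2+\eta)K$ and $O(s)$. With probability $1-o(1)$ their values $\lceil n/2\rceil$ are distinct. Given these values, the parities of the sorted numbers $n$ are independent fair bits.

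With probability $1-o(1)$ the parity therefore changes at least $K$ times, and alternation gives (G2). Property (G1) holds as before. The argument used to choose $M$ in Theorem 2 now shows that the hard margin SVM has zero error, once the scale $M$ in its feature map is large enough. ∎

## 4 Conclusion

The separate losses of MvLapSVM can save a factor approaching $m$ in labels over every kernel machine, and on atomless inputs they cannot save more. Against kernel SVMs at zero error, with plentiful unlabeled data, the saving can approach $2m$. Sun's observation that MvLapSVM lies outside the single-kernel framework thus has an exact quantitative form, already for two views.

Three questions remain open.

- **Approximate learning by SVMs:** Theorem 4 concerns zero error. We do not know whether the factor $2m$ persists at a fixed positive error, or whether other problems give a larger factor against SVMs.
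- **Moderate scales:** The construction uses large scales $M$ and $T$, which we have not estimated, and the manifold term plays no active role. The largest gain under a prescribed margin is unknown.
- **Kernels selected with labels:** Selecting among $G$ machines by validation can multiply the dimension in Theorem 1 by up to $G$. Our lower bounds do not cover continuous tuning of the kernel with labels.
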